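# OPTIMAL INVESTMENT AND CONSUMPTION WITH LÉVY-DRIVEN COEFFICIENTS AND LEVERAGE: CLASSICAL SOLUTIONS WITHOUT GROWTH OR MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

We study the investment and consumption problem with finite horizon $T$ and utility $x^\gamma$, $0<\gamma<1$, without borrowing or short-selling. The market coefficients are continuous functions of an Ornstein–Uhlenbeck process driven by a subordinator, with a nonnegative interest rate and a positive volatility. The stock may fall when the factor jumps, by summable relative amounts. We prove that the Hamilton–Jacobi–Bellman equation has a positive classical solution on the time interval $(0,T]$ if and only if the value function is finite there. In that case, the value function is the smallest solution, and its feedback strategy is optimal from every initial state with finite value. If the myopic certainty equivalent growth rate stays within a bounded distance of a concave function for large factor values, finiteness is decided by an explicit integral test on the Lévy measure. The test covers the Barndorff-Nielsen and Shephard model with leverage, including its critical horizon.

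**1. Introduction.** An investor with a finite planning horizon has to decide how much to consume and how to divide the remaining wealth between a bank account and a stock. For constant coefficients, Merton [14] answered this question by solving the Bellman equation. When the coefficients depend on a random factor, the equation is rarely explicit, and one has to prove that it has a smooth solution which yields an optimal strategy.

We consider a factor of Ornstein–Uhlenbeck type driven by a subordinator, as in the volatility model of Barndorff-Nielsen and Shephard [3]. The pure investment problem in that model was solved in [4] and [13]. Delong and Klüppelberg [7] added consumption and allowed for general coefficients. Their main result, Theorem 6.1 in [7], gives the optimal strategy in terms of a classical solution of a semilinear first-order integro-differential equation. It requires continuously differentiable coefficients which, together with their derivatives, grow at most linearly, and a lower bound on the volatility on part of the state space. It also requires an exponential moment of the subordinator of order greater than $(2+\gamma)\gamma(B\vee B_\sigma)/\lambda$. Here $\lambda$ is the reversion rate and $B,B_\sigma$ are linear growth constants. The stock price in [7] is continuous, so the leverage effect of [3] is absent.

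Our first aim is to remove these conditions and to include leverage. We assume only that the coefficients are continuous and have the usual signs, and we let the stock fall at the jump times of the factor. The optimal portfolio then depends on the value function, and the maximization acts on the nonlocal term of the equation. Theorem 6.1 below shows that finiteness of the value function on $(0,T]$ is both necessary and sufficient for a positive classical solution to exist there.

Our second aim is to decide when the value is finite. Let $Q(y)$ be the best certainty equivalent growth rate in the Black–Scholes market with the factor frozen at $y$. Suppose that $Q$ differs from a concave function by a bounded amount for large $y$. It follows from Theorem 6.2 that the value at time zero is finite exactly when the Lévy measure $\nu$ satisfies

$$\int_{z>1}\frac{1}{1+Q(z)}\exp\Big\{\gamma\int_0^TQ(ze^{-\lambda s})\,ds\Big\}\,\nu(dz)<\infty .$$

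In particular, this condition does not involve the leverage.

Several later works are close to ours. Kallsen and Muhle-Karbe [10] maximize utility of terminal wealth for a general factor, provided that the returns have conditionally independent increments. Their Corollary 4.4 contains the counterpart of our test for linear $Q$, without consumption or leverage, and they observe that the value can be finite at the critical horizon. In general semimartingale markets, optimal strategies are obtained by duality; see [11] and [12]. Given a finite value and an optimal strategy, Nutz [15] identifies the reduced value process as the minimal solution of a backward stochastic Bellman equation and describes the strategy by pointwise maximization. The form of our feedback rule and the minimality in Theorem 6.1 are therefore expected from [15], but that theory does not give differentiability in the factor. Classical solutions with jumps in prices and factors are obtained in [6], where the factor has a nondegenerate diffusion part. On the infinite horizon, [9] characterizes well-posedness for finite-state factors and also treats diffusion factors, while [1] treats continuous variance clocks. We know of no result which derives smoothness from finiteness alone in the model of [7], even without leverage.

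Under our assumptions, one cannot differentiate a Feynman–Kac formula in the factor, as is done in [7]. We work with the time derivative of a truncated problem instead. It has a fixed sign, and its time integral is bounded by the value function. Moving a jump in time displaces the factor in space, and this turns the integral bound into a pointwise one. Smoothing by random jump times is familiar from calculus on Poisson space [5], and our convergence argument is in the spirit of velocity averaging [8]. Optimality follows from a convexity argument for uniform integrability, of the kind used in [12].

The market is described in Section 2 and the control problem in Section 3. Section 4 constructs the value function as a limit of bounded smooth functions, and Section 5 proves that the limit is differentiable. The two main theorems are stated and proved in Section 6, together with an example.

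**2. The financial market.** Fix $T<\infty$ and $\lambda>0$. Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ be a filtered probability space satisfying the usual conditions. It carries an $\mathbb F$-Brownian motion $W$ and an independent $\mathbb F$-Poisson random measure $N$ on $(0,T]\times(0,\infty)$ with intensity $\lambda\,ds\,\nu(dz)$, where $\int(z\wedge1)\,\nu(dz)<\infty$. We denote the atoms of $N$ by $(s_i,z_i)$.

With the subordinator $L(\lambda s)=\sum_{s_i\le s}z_i$, the factor solves $dY(s)=-\lambda Y(s)\,ds+dL(\lambda s)$. Started from $y>0$ at time $t$, it equals

$$Y^{t,y}(s)=ye^{-\lambda(s-t)}+\sum_{t<s_i\le s}z_ie^{-\lambda(s-s_i)}.\tag{2.1}$$

Each path stays in a compact subset of $(0,\infty)$ and has no downward jumps. The bank account earns interest at the rate $r(Y)$, and the stock price follows

$$\frac{dS(s)}{S(s-)}=\mu(Y(s-))\,ds+\sigma(Y(s-))\,dW(s)+\int\eta(z)\,N(ds,dz).\tag{2.2}$$

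Two assumptions are in force throughout:

(C) the functions $r:(0,\infty)\to[0,\infty)$, $\mu:(0,\infty)\to\mathbb R$ and $\sigma:(0,\infty)\to(0,\infty)$ are continuous;

(J) the function $\eta:(0,\infty)\to(-1,0]$ is Borel measurable and $\int|\eta|\,d\nu<\infty$.

The market of [7] has $\eta=0$. The leverage term of [3] corresponds to $\eta(z)=e^{\rho z}-1$ with $\rho\le0$, which satisfies (J) for every $\nu$.

We refer to [2] for stochastic calculus with jumps. We shall use the exponential formula

$$\mathbb E\exp\Big\{\sum_ig(s_i,z_i)\Big\}=\exp\Big\{\lambda\int_0^T\!\!\int(e^{g(s,z)}-1)\,\nu(dz)\,ds\Big\},\tag{2.3}$$

valid for Borel functions $g$ of constant sign. We also need that

$$\mathbb P(L(\lambda s)\le\delta)>0,\qquad 0<s\le T,\ \delta>0.\tag{2.4}$$

Indeed, the jumps below a small threshold have expected sum less than $\delta$. Independently of them, no larger jump occurs with positive probability.

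**3. Formulation of the optimization problem.** Fix $\gamma\in(0,1)$. An agent who consumes at the rate $c$ and holds the fraction $\pi$ of wealth in the stock has the wealth process

$$dX(s)=X(s-)\Big[(1-\pi(s))r(Y(s-))\,ds+\pi(s)\frac{dS(s)}{S(s-)}\Big]-c(s)\,ds.\tag{3.1}$$

DEFINITION 3.1. Given $X(t)=x>0$ and $Y(t)=y$, a strategy $(c,\pi)$ on $(t,T]$ is *admissible* if:

1. $c\ge0$ is progressively measurable and $\int_t^Tc(s)\,ds<\infty$ a.s.;
2. $\pi$ is predictable with values in $[0,1]$;
3. the solution $X$ of (3.1) and its left limits are positive on $[t,T]$.

The realized utility is

$$U=U(c,\pi)=\int_t^Tc(s)^\gamma\,ds+X(T)^\gamma .$$

By scaling, the supremum of $\mathbb E[U]$ over admissible strategies has the form

$$V(t,x,y)=x^\gamma f(t,y),\qquad 1\le f\le\infty.\tag{3.2}$$

We call $f$ the value function and take $x=1$ in all proofs. Put

$$q(y,\pi)=r(y)+\pi(\mu(y)-r(y))-\tfrac12(1-\gamma)\pi^2\sigma^2(y),\qquad Q(y)=\max_{\pi\in[0,1]}q(y,\pi).$$

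The function $Q$ is continuous and nonnegative. After separation of the wealth variable, the Hamilton–Jacobi–Bellman equation is

$$\mathcal Lu=0,\qquad u(T,\cdot)=1,\tag{3.3}$$

where

$$\begin{aligned}\mathcal Lu={}&u_t-\lambda yu_y+(1-\gamma)u^{-\gamma/(1-\gamma)}\\&+\max_{\pi\in[0,1]}\Big\{\gamma q(y,\pi)u+\lambda\int\big[(1+\pi\eta(z))^\gamma u(t,y+z)-u(t,y)\big]\nu(dz)\Big\}.\end{aligned}\tag{3.4}$$

DEFINITION 3.2. A function $u$ is *regular* on $[t,T]$ if it is positive and continuously differentiable on $[t,T]\times(0,\infty)$, and $\int_{z>1}u(s,y+z)\,\nu(dz)$ is locally bounded there. A *classical solution* is a function on

$$\mathcal O=(0,T]\times(0,\infty)$$

which is regular on $[t,T]$ for all $t\in(0,T)$ and satisfies (3.3) at every point of $\mathcal O$.

Example 6.4 shows why the time $t=0$ has to be left out.

For regular $u$, the expression in braces in (3.4) is continuous and strictly concave in $\pi$. It therefore has a unique maximizer $\pi_u(t,y)$, which is a Borel function. The *feedback strategy of $u$* is

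$$\pi(s)=\pi_u(s,Y(s-)),\qquad c(s)=X(s)\,u(s,Y(s-))^{-1/(1-\gamma)}.\tag{3.5}$$

Its wealth process is

$$\begin{aligned}X(s)=x\exp\Big\{&\int_t^s\big(r+\pi(\mu-r)-\tfrac12\pi^2\sigma^2-u^{-1/(1-\gamma)}\big)\,dv+\int_t^s\pi\sigma\,dW\Big\}\\&\times\prod_{t<s_i\le s}(1+\pi(s_i)\eta(z_i)).\end{aligned}\tag{3.6}$$

By (J), we have $\sum_i|\log(1+\eta(z_i))|<\infty$ a.s., so this strategy is admissible.

LEMMA 3.3. *Let $u$ be regular on $[t,T]$ and let $(c,\pi)$ be admissible. Then*

$$M^u(s)=\int_t^sc(v)^\gamma\,dv+X(s)^\gamma u(s,Y(s))$$

*is the sum of a local martingale and an absolutely continuous process whose density is at most $X(s)^\gamma\mathcal Lu(s,Y(s))$. Equality holds at almost all times at which (3.5) holds.*

PROOF. Since $Y$ has finite variation, Itô's formula needs only one derivative of $u$. By regularity and (J), the compensator of the sum of the absolute jumps of $M^u$ is finite and continuous. Compensating the jumps gives the density

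$$c^\gamma-\gamma cX^{\gamma-1}u+X^\gamma\big(u_t-\lambda Yu_y+\{\cdots\}\big),$$

with the braces of (3.4) evaluated at $\pi(s)$. The first two terms are maximized by $c=Xu^{-1/(1-\gamma)}$, where their sum equals $(1-\gamma)X^\gamma u^{-\gamma/(1-\gamma)}$. $\square$

The next lemma takes the place of moment conditions in the verification argument.

LEMMA 3.4. *If $f(t,y)<\infty$, then the realized utilities of all strategies admissible from $(t,1,y)$ are uniformly integrable.*

PROOF. Write $f=f(t,y)$ and let $\varepsilon\in(0,1)$. Choose a strategy whose utility $U^0$ satisfies $\mathbb E[U^0]\ge f-\varepsilon$, and let $U$ be the utility of any strategy. Run the first strategy with capital $1-\varepsilon$ and the second with capital $\varepsilon$. The combination is admissible, and its utility is at least $\max\{(1-\varepsilon)U^0,\varepsilon^\gamma U\}$. Hence, for every event $\Gamma$,

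$$f\ge(1-\varepsilon)\mathbb E[U^0;\Gamma^c]+\varepsilon^\gamma\mathbb E[U;\Gamma].$$

If $\mathbb P(\Gamma)$ is so small that $\mathbb E[U^0;\Gamma]\le\varepsilon$, this gives $\mathbb E[U;\Gamma]\le\varepsilon^{1-\gamma}(f+2)$. $\square$

**4. Construction of the solution.** We first split $\mathcal L$ into a linear generator and a term of order zero. Define

$$j(z)=(1+\eta(z))^\gamma1_{\{z\le1\}},\qquad\nu_0=j\nu,\qquad\nu_1=(1-j)\nu,\qquad k(\pi,z)=\frac{(1+\pi\eta(z))^\gamma-j(z)}{1-j(z)},$$

with $k=1$ where $j=1$. The measure $\nu_1$ is finite, because $1-j\le|\eta|$ on $(0,1]$. The function $k$ is continuous and concave in $\pi$, and $0\le k(\pi,z)\le k(0,z)=1$.

Write $\theta_z\phi(y)=\phi(y+z)$ and set

$$\begin{aligned}J\phi&=\lambda\int(\theta_z\phi-\phi)\,\nu_0(dz),\qquad A\phi=-\lambda y\phi'+J\phi,\qquad\mathcal D=\partial_t+A,\\\Psi_\pi\phi&=\gamma q(\cdot,\pi)\phi+\lambda\int(k(\pi,z)\theta_z\phi-\phi)\,\nu_1(dz),\\G\phi&=\max_{\pi\in[0,1]}\Psi_\pi\phi+(1-\gamma)\phi^{-\gamma/(1-\gamma)},\qquad G_0\phi=\lambda\int(\theta_z\phi-\phi)\,\nu_1(dz).\end{aligned}$$

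Then $\mathcal L=\mathcal D+G$, and $A+G_0$ is the generator of $Y$. For $\phi\ge1$, we have

$$G_0\phi\le G\phi\le G_0\phi+\gamma Q\phi+1.\tag{4.1}$$

For positive $\phi$, let $\pi_\phi(y)$ be the maximizer of $\Psi_\pi\phi(y)$; this agrees with the notation of Section 3. Comparison with $\pi=0$ and the bound $k\le1$ give

$$0\le r(y)\le q(y,\pi_\phi(y))\le Q(y).\tag{4.2}$$

The function $\Psi_\pi\phi+\frac12\gamma(1-\gamma)\sigma^2\phi\,\pi^2$ is still concave in $\pi$. Therefore, for positive $\phi$ and $\xi$,

$$\gamma(1-\gamma)\sigma^2\phi\,|\pi_\phi-\pi_\xi|^2\le2(\Psi_{\pi_\phi}\phi-\Psi_{\pi_\xi}\phi)\le4\max_\pi|\Psi_\pi(\phi-\xi)|.\tag{4.3}$$

Let $Z^{t,y}$ be the process (2.1) with Lévy measure $\nu_0$, defined on an auxiliary space. Let $(P_s)$ be its transition semigroup on the Banach space $E=\mathcal C([0,\infty])$.

LEMMA 4.1. *For $0<y_0<R$, there is a constant $C$ such that every $\phi\in\mathcal C^1((0,\infty))$ satisfies*

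$$\max_{y_0\le y\le R}(R-y)|\phi'(y)|\le C\Big(\max_{[y_0,R]}|A\phi|+\max_{[y_0,R+1]}|\phi|\Big).\tag{4.4}$$

*The semigroup $(P_s)$ is strongly continuous on $E$. Every $\phi$ in the domain of its generator is continuously differentiable on $(0,\infty)$, and the generator acts there as $A$.*

PROOF. Let $m$ be the left-hand side of (4.4) and let $m_0=\max_{[y_0,R+1]}|\phi|$. Since $R-y\le(R-y-z)^++z$,

$$(R-y)|\phi(y+z)-\phi(y)|\le z(m+2m_0),\qquad y_0\le y\le R,\ 0<z\le1.$$

Choose $\delta\in(0,1)$ with $\int_{z\le\delta}z\,\nu_0(dz)\le y_0/2$. From $\lambda y\phi'=J\phi-A\phi$, we obtain

$$\lambda y_0m\le R\max_{[y_0,R]}|A\phi|+\tfrac12\lambda y_0(m+2m_0)+2\lambda R\,\nu_0((\delta,1])\,m_0,$$

which proves (4.4).

The span of the functions $e^{-\beta y}$, $\beta\ge0$, is dense in $E$. By (2.3), $P_s$ maps $e^{-\beta y}$ to

$$\exp\Big\{-\beta e^{-\lambda s}y-\lambda\int_0^s\!\!\int(1-e^{-\beta ze^{-\lambda v}})\,\nu_0(dz)\,dv\Big\}.$$

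This expression is differentiable in $s$ in the norm of $E$. Thus the semigroup is strongly continuous, and the span is an invariant subspace of the domain on which the generator equals $A$. A dense invariant subspace of the domain is a core. By (4.4), convergence in the graph norm implies locally uniform convergence of the derivatives on $(0,\infty)$. This gives the last assertion. $\square$

Choose continuous functions $\omega_n:(0,\infty)\to[0,1]$, $n\ge1$, with compact support and equal to $1$ on $[1/n,n]$. Set

$$G_n=\omega_nG+(1-\omega_n)G_0,\qquad\alpha=\gamma+\lambda\nu_1((0,\infty)).$$

For bounded continuous $u$ and $g$, we say that $\mathcal Du=g$ *in the martingale sense* if

$$u(s,Z^{t,y}(s))-\int_t^sg(v,Z^{t,y}(v))\,dv$$

is a martingale for all $(t,y)$.

LEMMA 4.2. *There is a bounded function $f_n\ge1$, continuously differentiable on $[0,T]\times(0,\infty)$, such that*

$$\mathcal Df_n+G_nf_n=0,\qquad f_n(T,\cdot)=1.\tag{4.5}$$

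*The function $h_n=-\partial_tf_n$ is bounded and nonnegative, and $h_n(T,\cdot)=\omega_nG1\le\gamma Q+1$. In the martingale sense,*

$$-\mathcal Dh_n=a_nh_n+\lambda\int k_n\,\theta_zh_n\,\nu_1(dz),\tag{4.6}$$

*where, with $\pi_n=\pi_{f_n}$,*

$$a_n=\gamma\omega_n\big(q(y,\pi_n)-f_n^{-1/(1-\gamma)}\big)-\lambda\nu_1((0,\infty)),\qquad k_n=\omega_nk(\pi_n,z)+1-\omega_n.$$

*Moreover, $-\alpha\le a_n\le\gamma Q$ and $0\le k_n\le1$.*

PROOF. We use Theorems 1.2 and 1.5 in Chapter 6 of [16]. Suppose that $A$ generates a strongly continuous semigroup on $E$, that $F:E\to E$ is Lipschitz and continuously Fréchet differentiable, and that $u_0$ lies in the domain of $A$. Then $u'=Au+F(u)$, $u(0)=u_0$, has a solution in $\mathcal C^1([0,T];E)$ with values in that domain.

We check that $G_n$ is continuously differentiable on the open set $\{\phi\in E:\min\phi>0\}$. On the support of $\omega_n$, the coefficients are bounded and $\sigma$ is bounded away from zero. By (4.3), the map $\phi\mapsto\pi_\phi$ is continuous for the uniform norm on this support. By dominated convergence, $\pi\mapsto k(\pi,\cdot)$ is uniformly continuous into $L^1(\nu_1)$. Hence, uniformly on the support,

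$$0\le\max_\pi\Psi_\pi(\phi+\xi)-\max_\pi\Psi_\pi\phi-\Psi_{\pi_\phi}\xi\le(\Psi_{\pi_{\phi+\xi}}-\Psi_{\pi_\phi})\xi=o(\|\xi\|).$$

It follows that

$$G_n'(\phi)\xi=\omega_n\big(\Psi_{\pi_\phi}\xi-\gamma\phi^{-1/(1-\gamma)}\xi\big)+(1-\omega_n)G_0\xi,$$

and the same two continuity properties show that $G_n'$ is norm continuous.

Take a smooth nondecreasing function $\varrho\ge1/2$ with bounded derivative and with $\varrho(x)=x$ for $x\ge1$. The quoted result applies to $F(\phi)=G_n(\varrho\circ\phi)$ and $u_0=1$. Differentiating $u(s)=1+\int_0^sP_vF(u(s-v))\,dv$ gives

$$u'(s)=P_s(\omega_nG1)+\int_0^sP_{s-v}F'(u(v))u'(v)\,dv.\tag{4.7}$$

We have $G1\ge0$, and the operators $F'(u(v))+C$ preserve positivity for a large constant $C$. Picard iteration of the equation for $e^{Cs}u'(s)$ therefore shows that $u'\ge0$. Thus $u\ge1$, and $\varrho$ has no effect.

Put $f_n(t,\cdot)=u(T-t)$. Both $u$ and $Au$ are continuous in $E$, so Lemma 4.1 shows that $\partial_yf_n$ exists and is jointly continuous. Equation (4.6) follows from (4.7) and the Markov property. The bounds follow from (4.1) and (4.2). $\square$

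By (4.1) and (4.5), $f_n(s,Y(s))$ is a bounded local supermartingale, hence a supermartingale. By (4.6), $e^{-\alpha s}h_n(s,Z(s))$ is also a supermartingale, so

$$\mathbb E[h_n(s,Z^{t,y}(s))]\le e^{\alpha T}h_n(t,y),\qquad t\le s\le T.\tag{4.8}$$

We close this section by relating $f_n$ to the control problem.

PROPOSITION 4.3. *We have $f\le\liminf_nf_n$ on $[0,T]\times(0,\infty)$. Suppose that $f(t,y)<\infty$. If a strategy admissible from $(t,1,y)$ follows the feedback rule of $f_n$ after a stopping time $\tau\in[t,T]$, then*

$$M^{f_n}(\tau)\le\mathbb E[U\mid\mathcal F(\tau)].\tag{4.9}$$

*Consequently, $f_n(t,y)\le f(t,y)$ and $f_n(t,y)\to f(t,y)$.*

PROOF. Let $\tau_n$ be the exit time of $Y$ from $(1/n,n)$, with $\tau_n=\infty$ if there is no exit. For any admissible strategy, $M^{f_n}$ stopped at $\tau_n$ is a nonnegative local supermartingale by Lemma 3.3. Hence $f_n(t,y)\ge\mathbb E[U;\tau_n>T]$, and monotone convergence gives the first claim.

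By (4.1), $\mathcal Lf_n=(1-\omega_n)(Gf_n-G_0f_n)\ge0$. For the strategy in the statement, $M^{f_n}$ is thus a local submartingale after $\tau$. Since $r\ge0$, at any stopping time $\tau'$ we have $M^{f_n}(\tau')\le\|f_n\|_\infty U'$, where $U'$ is the utility obtained by switching to $c=\pi=0$ at $\tau'$. By Lemma 3.4, $M^{f_n}$ is of class (D), and (4.9) follows. For the last claim, take $\tau=t$. $\square$

**5. Differentiability of the solution.** In this section, we assume that $f<\infty$ on $\mathcal O$. Then $f=\lim_nf_n=\sup_nf_n$ on $\mathcal O$, so $f$ is lower semicontinuous and nonincreasing in $t$. Constants $C$ may change from line to line, but never depend on $n$.

Optional stopping for $f_n(\cdot,Y)$, monotonicity in time and Fatou's lemma give

$$f(s,y)\ge\mathbb E[f(t,Y^{s,y}(\tau));\tau\le t],\qquad0<s\le t\le T,\tag{5.1}$$

for every stopping time $\tau\ge s$. We begin with two estimates which use the absence of downward jumps.

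LEMMA 5.1. *Let $\varepsilon\in(0,T)$ and $y_0>0$. There is a constant $C$ such that, for $\varepsilon<t\le T$ and $y_0\le w\le w'\le we^{\lambda\varepsilon/2}$,*

$$f(t,w)\le Cf(t-\varepsilon,w'),\tag{5.2}$$

$$\int_w^{w'}h_n(t,v)\,dv\le Cw'f(t-\varepsilon,w').\tag{5.3}$$

PROOF. Start $Y$ or $Z$ at $w'$. If the jumps during the next $\varepsilon$ units of time sum to at most $y_0(1-e^{-\lambda\varepsilon/2})$, then the process ends at or below $w$. By (2.4), for both processes this has probability at least $p=p(\varepsilon,y_0)>0$. Applying (5.1) to the hitting time of $w$ proves (5.2).

Next, with $Z=Z^{0,w'}$, inequality (4.8) and time homogeneity yield

$$f(t-\varepsilon,w')\ge\int_0^\varepsilon h_n(t-s,w')\,ds\ge e^{-\alpha T}\,\mathbb E\int_0^\varepsilon h_n(t,Z(s))\,ds.$$

Let $\phi\ge0$ be continuous and vanish outside $[w,w']$. Apply the change of variables formula to a primitive of $\phi$ along $Z$. The jump terms are nonnegative, so on $\{Z(\varepsilon)\le w\}$,

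$$\int_w^{w'}\phi(v)\,dv\le\lambda w'\int_0^\varepsilon\phi(Z(s))\,ds.$$

Letting $\phi$ increase to $h_n(t,\cdot)1_{(w,w')}$ gives (5.3). $\square$

LEMMA 5.2. *The function $f$ is locally bounded on $\mathcal O$. For all $t\in(0,T]$ and $D>0$,*

$$\int_{z>1}\sup_{0\le v\le D}f(t,z+v)\,\nu(dz)<\infty.\tag{5.4}$$

PROOF. For $t\ge t_0$ and $w$ in a compact interval, (5.2) gives $f(t,w)\le f(t_0,w)\le Cf(t_0/2,w')$, where $w'$ can be taken from a finite set. This proves local boundedness.

The integrand in (5.4) is lower semicontinuous, hence measurable. Put $\varepsilon=t/3$ and start $Y$ at time $\varepsilon$ from $y_1=De^{\lambda\varepsilon}$. Let $\tau$ be the time of the first subsequent jump larger than $1$, and let $z$ be its size. Consider the event that the jumps of size at most $1$ in $(\varepsilon,2\varepsilon]$ sum to at most $1$. It has positive probability and is independent of $(\tau,z)$. On this event, $D\le Y(\tau-)\le y_1+1$ whenever $\tau\le2\varepsilon$.

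Choose $\bar z\ge1$ with $\bar z+y_1+1\le\bar ze^{\lambda\varepsilon/2}$. If, in addition, $z>\bar z$, then (5.2) with $w=z+v$ and $w'=Y(\tau)$ gives

$$\sup_{0\le v\le D}f(t,z+v)\le Cf(2\varepsilon,Y(\tau)).$$

The law of $(\tau,z)$ is $\lambda e^{-\lambda\nu((1,\infty))(s-\varepsilon)}\,ds\,\nu(dz)$ for $z>1$. By (5.1), the integral in (5.4) over $z>\bar z$ is therefore at most $Cf(\varepsilon,y_1)$. The remaining part is finite by local boundedness. $\square$

We now localize (4.6). Fix $t_0\in(0,T)$ and $0<y_0<R$, on which the constants may depend, and define

$$K=\{(t,y):t_0\le t\le T,\ y_0\le e^{\lambda t}y\le R+1\},\qquad\chi(t,y)=1\wedge(R+1-e^{\lambda t}y)^+.$$

Let $(t,y)\in K$ and $Z=Z^{t,y}$. The process $e^{\lambda s}Z(s)$ is nondecreasing and moves only by jumps. Hence the events

$$\Gamma_s=\{(s,Z(s))\in K\}$$

decrease with $s$, and $\chi(s,Z(s))=0$ outside $\Gamma_s$.

Along $(s,Z(s))$, we have $d(\chi h_n)=\chi_-\,dh_n+h_n\,d\chi$, and the last term is a sum over jumps. Compensating it gives, in the martingale sense,

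$$-\mathcal D(\chi h_n)=a_n\chi h_n+\int b_n\,\theta_zh_n\,\bar\nu(dz).\tag{5.5}$$

Here $\bar\nu(dz)=\nu_1(dz)+z\,\nu_0(dz)$ is a finite measure which equals $\nu$ on $(1,\infty)$, and

$$b_n(t,y,z)=\lambda\,\frac{\chi k_n(1-j)+(\chi-\theta_z\chi)j}{1-j+zj}.$$

We have $0\le b_n\le\lambda e^{\lambda T}$, and $b_n=0$ where $\chi=0$.

Use the integrating factor $\exp\{\int_t^sa_n(v,Z(v))\,dv\}$ in (5.5). It is bounded by $C$ on $\Gamma_s$, because $a_n\le\gamma Q$. The terminal values of $h_n$ are also uniformly bounded on $K$. We obtain

$$\chi h_n(t,y)\le C+C\int\Sigma_n(t,y,z)\,\bar\nu(dz),\qquad(t,y)\in K,\tag{5.6}$$

where

$$\Sigma_n(t,y,z)=\int_t^T\mathbb E[h_n(s,Z(s)+z);\Gamma_s]\,ds.$$

To estimate $\Sigma_n$, we move the additional jump $z$ to an earlier time. For $t\le s'\le s$, the variable $Z(s)+z$ is the position at time $s$ of the process restarted at time $s'$ from $Z(s')+ze^{\lambda(s-s')}$. Since $\Gamma_s\subset\Gamma_{s'}$, the Markov property and (4.8) give

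$$\mathbb E[h_n(s,Z(s)+z);\Gamma_s]\le e^{\alpha T}\,\mathbb E\big[h_n(s',Z(s')+ze^{\lambda(s-s')});\Gamma_{s'}\big].\tag{5.7}$$

LEMMA 5.3. *Let $D=R+e^\lambda$ and $f^*(z)=\sup_{0\le v\le D}f(t_0/2,z+v)$. There are $z_0\ge1$ and $C$ such that*

$$\Sigma_n(t,y,z)\le Cf^*(z),\qquad(t,y)\in K,\ z>z_0.$$

PROOF. Let $\varepsilon=t_0/2$ and choose $z_0\ge1$ with $z_0+e^\lambda\le z_0e^{\lambda\varepsilon/2}$. For $z\ge1$ and $0\le u\le1/z$, we have $z\le ze^{\lambda u}\le z+e^\lambda-1$.

For $s\le t+1/z$, take $s'=t$ in (5.7). These times contribute at most

$$C\int_0^{1/z}h_n(t,y+ze^{\lambda u})\,du\le\frac Cz\int_{y+z}^{y+z+e^\lambda-1}h_n(t,v)\,dv\le Cf^*(z),$$

where the last step is (5.3).

For $s>t+1/z$, take $s'=s-u$ and average over $u\in[0,1/z]$. These times contribute at most

$$C\int_t^T\mathbb E\Big[z\int_0^{1/z}h_n(s',Z(s')+ze^{\lambda u})\,du;\Gamma_{s'}\Big]ds'\le C\int_z^{z+D}\!\!\int_t^Th_n(s',v)\,ds'\,dv.$$

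The inner integral equals $f_n(t,v)-1$, which is at most $f^*(z)$. $\square$

LEMMA 5.4. *The functions $h_n$ are bounded on compact subsets of $\mathcal O$, uniformly in $n$.*

PROOF. By Lemmas 5.2 and 5.3, the integral over $z>z_0$ in (5.6) is bounded. For $z\le z_0$, take $s'=t$ in (5.7) and substitute $v=ze^{\lambda(s-t)}$. With $v_0=z_0e^{\lambda T}$, this gives

$$\chi h_n(t,y)\le C+C\int_0^{v_0}\kappa(v)h_n(t,y+v)\,dv,\qquad\kappa(v)=\frac{\bar\nu([ve^{-\lambda T},v])}{v}.\tag{5.8}$$

The function $v\kappa(v)$ is bounded, and $\int_0^\infty\kappa(v)\,dv=\lambda T\,\bar\nu((0,\infty))<\infty$.

Fix $t\in[t_0,T]$ and put $y_-=y_0e^{-\lambda t}$ and $y_+=Re^{-\lambda t}$, so that $\chi(t,\cdot)=1$ on $[y_-,y_+]$. Let

$$m=\max_{y_-\le y\le y_+}(y_+-y)h_n(t,y)<\infty.$$

Multiply (5.8) by $y_+-y$ and split the integral at $\delta>0$. For $v\le\delta$, use

$$(y_+-y)h_n(t,y+v)\le m+vh_n(t,y+v).$$

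For $v>\delta$, use $\kappa(v)\le C/\delta$. We find

$$m\le C+Cm\int_0^\delta\kappa(v)\,dv+C_\delta\int_{y_-}^{R+v_0}h_n(t,v)\,dv,$$

where $C$ does not depend on $\delta$. The last integral is bounded uniformly in $n$ and $t$, by Lemma 5.2 and finitely many applications of (5.3). Choosing $\delta$ small gives $m\le C$. Since $t_0$, $y_0$ and $R$ are arbitrary, the lemma follows. $\square$

LEMMA 5.5. *Locally uniformly on $\mathcal O$,*

$$f_n\to f,\qquad Jf_n\to Jf,\qquad G_nf_n\to Gf,\qquad\pi_n\to\pi_f.$$

*In particular, all four limits are continuous.*

PROOF. By Lemmas 5.2 and 5.4, the functions $Af_n=h_n-G_nf_n$ are locally bounded, uniformly in $n$. By (4.4), so are the derivatives $\partial_yf_n$. The $f_n$ are thus locally Lipschitz with common constants, and they converge locally uniformly.

On a compact set, the integrand of $J(f_n-f)$ is bounded by $Cz$ and tends to zero uniformly. This gives the second limit. Dominated convergence, based on (5.4), shows that $\int\theta_z|f_n-f|\,\nu_1(dz)\to0$ locally uniformly. Hence $\max_\pi|\Psi_\pi(f_n-f)|\to0$ locally uniformly. This gives the third limit and, by (4.3), the fourth. The approximating functions are all continuous; for $\pi_n$, this follows from uniqueness of the maximizer. $\square$

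It remains to show that the derivatives converge.

PROPOSITION 5.6. *The function $f$ is a classical solution of (3.3).*

PROOF. For $z>0$, put

$$\Delta_{nm}(z)=\sup_{(t,y)\in K}\Big|\mathbb E\int_t^T(b_n\theta_zh_n-b_m\theta_zh_m)(s,Z^{t,y}(s))\,ds\Big|.$$

We first show that $\Delta_{nm}(z)\to0$ as $n,m\to\infty$, for each fixed $z$.

The paths in question stay in $K'=\{(s,y):t_0\le s\le T,\ e^{\lambda s}y\ge y_0\}$. By Lemma 5.5, $b_n(\cdot,\cdot,z)$ converges uniformly on $K'$ to a continuous function which vanishes outside $K$. This limit can be approximated uniformly on $K'$ by smooth functions $\phi$ which vanish for $y\ge R+2$. In view of Lemma 5.4, it suffices to prove for each such $\phi$ that

$$\sup_{(t,y)\in K}\Big|\mathbb E\int_t^T\big(\phi\,\theta_z(h_n-h_m)\big)(s,Z^{t,y}(s))\,ds\Big|\to0.\tag{5.9}$$

Let $w=f_m-f_n$, so that $w_t=h_n-h_m$. By (4.5) and Lemma 5.5, the functions $w$, $Jw$ and $\mathcal Dw$ tend to zero locally uniformly. We have

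$$\mathcal D(\theta_zw)=\theta_zw_t-\lambda y\,\theta_zw_y+\theta_zJw,\qquad\theta_z(\mathcal Dw)=\theta_zw_t-\lambda(y+z)\theta_zw_y+\theta_zJw.$$

Eliminating $\theta_zw_y$ gives

$$z\,\theta_zw_t=(y+z)\,\mathcal D(\theta_zw)-y\,\theta_z(\mathcal Dw)-z\,\theta_zJw.\tag{5.10}$$

Set $\xi=(y+z)\phi/z$. The product rule reads

$$\mathcal D(\xi\,\theta_zw)=\xi\,\mathcal D(\theta_zw)+(\xi_t-\lambda y\xi_y)\theta_zw+\lambda\int(\theta_v\xi-\xi)\,\theta_{z+v}w\,\nu_0(dv).$$

All terms vanish for $y\ge R+2$, and $|\theta_v\xi-\xi|\le Cv$. Together with (5.10), this shows that

$$\phi\,\theta_zw_t-\mathcal D(\xi\,\theta_zw)\to0\qquad\text{uniformly on }K'.$$

Since $w(T,\cdot)=0$, Dynkin's formula gives

$$\mathbb E\int_t^T\mathcal D(\xi\,\theta_zw)(s,Z^{t,y}(s))\,ds=-\xi(t,y)\,w(t,y+z),$$

which tends to zero uniformly on $K$. This proves (5.9).

By Lemmas 5.3 and 5.4, $\Delta_{nm}(z)\le C(1+f^*(z)1_{\{z>z_0\}})$. This bound is $\bar\nu$-integrable by (5.4), so $\int\Delta_{nm}\,d\bar\nu\to0$.

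Let $d_{nm}(t)$ be the maximum of $\chi|h_n-h_m|$ over the section of $K$ at time $t$. For large $n$ and $m$, the terminal values of $h_n$ and $h_m$ agree on $K$. Subtracting the two equations (5.5), we obtain

$$d_{nm}(t)\le C\int_t^Td_{nm}(s)\,ds+C\max_K|a_n-a_m|+\int\Delta_{nm}\,d\bar\nu.$$

The $a_n$ converge uniformly on $K$ by Lemma 5.5. Gronwall's inequality now shows that $d_{nm}\to0$ uniformly on $[t_0,T]$. Hence $h_n$ converges locally uniformly on $\mathcal O$, and so does

$$\lambda y\,\partial_yf_n=-h_n+Jf_n+G_nf_n.$$

Therefore $f\in\mathcal C^1(\mathcal O)$, and passing to the limit in (4.5) gives (3.3). The integrability required in Definition 3.2 follows from (5.4). $\square$

**6. Optimality of the solution.** We can now state the main result.

THEOREM 6.1. *Let $\gamma\in(0,1)$ and assume* (C) *and* (J). *Equation (3.3) has a classical solution on $\mathcal O=(0,T]\times(0,\infty)$ if and only if the value function $f$ is finite on $\mathcal O$. This holds, in particular, if $f(0,y)<\infty$ for all $y>0$. If $f$ is finite on $\mathcal O$, then:*

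(a) *$f$ is the smallest classical solution, and it is the only classical solution $u$ for which $u/f$ is bounded;*

(b) *for every $x>0$ and every $(t,y)\in[0,T]\times(0,\infty)$ with $f(t,y)<\infty$, the strategy*

$$\hat\pi(s)=\arg\max_{\pi\in[0,1]}\Big\{\gamma q(Y(s-),\pi)+\lambda\int\big[(1+\pi\eta(z))^\gamma-1\big]\frac{f(s,Y(s-)+z)}{f(s,Y(s-))}\,\nu(dz)\Big\},\tag{6.1}$$

$$\hat c(s)=\hat X(s)\,f(s,Y(s-))^{-1/(1-\gamma)},\qquad t<s\le T,\tag{6.2}$$

*is optimal, where $\hat X$ is given by (3.6) with $u=f$.*

PROOF. Let $u$ be a classical solution and let $t>0$. By Lemma 3.3, $M^u$ is a nonnegative local supermartingale for every admissible strategy. Hence $\mathbb E[U]\le u(t,y)$, so that $f\le u<\infty$ on $\mathcal O$. Together with Proposition 5.6, this proves the equivalence and the minimality. If $f(0,y)<\infty$, then Proposition 4.3 gives

$$f(t,y)\le\liminf_nf_n(t,y)\le\liminf_nf_n(0,y)\le f(0,y).$$

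Now suppose that $u\le Cf$ with $C\ge1$, and use the feedback strategy of $u$ from $(t,y)\in\mathcal O$. Then $M^u$ is a local martingale. Take localizing times $\tau_l\le T$ with $\mathbb P(\tau_l<T)\to0$. We have

$$u(t,y)=\mathbb E[M^u(\tau_l)]\le f(t,y)+\mathbb E[M^u(\tau_l);\tau_l<T]$$

and $M^u(\tau_l)\le C\lim_nM^{f_n}(\tau_l)$. Apply (4.9) to the strategy which switches at $\tau_l$ to the feedback rule of $f_n$. By Fatou's lemma, the last expectation is at most

$$C\sup_{(c,\pi)}\mathbb E[U(c,\pi);\tau_l<T].$$

This tends to zero by Lemma 3.4. Thus $u=f$, which completes (a).

The pair (6.1)–(6.2) is the feedback strategy of $f$. It is admissible also when $t=0$, since $\hat\pi$ and $f^{-1/(1-\gamma)}$ take values in $[0,1]$. Let $\hat U$ be its realized utility, and let $U_n$ be that of the feedback strategy of $f_n$.

By Lemma 5.5, the portfolio fractions and the consumption-to-wealth ratios converge at every $s\in(t,T]$. They are bounded by $1$. Apply dominated convergence to the time integral, the stochastic integral and the logarithm of the product in (3.6). It shows that the wealth processes converge uniformly in probability, so $U_n\to\hat U$ in probability. By Lemma 3.4 and Proposition 4.3,

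$$\mathbb E[\hat U]=\lim_n\mathbb E[U_n]\ge\lim_nf_n(t,y)=f(t,y).\qquad\square$$

We turn to the question of finiteness. For a continuous concave function $H:[0,\infty)\to[1,\infty)$, define

$$\Phi(s,z)=\gamma\int_0^sH(ze^{-\lambda v})\,dv,\qquad I(s)=\int_{z>1}\frac{e^{\Phi(s,z)}}{H(z)}\,\nu(dz).$$

THEOREM 6.2. *Let $\gamma\in(0,1)$, assume* (C) *and* (J), *and let $0\le t<T$.*

(a) *If $Q-H$ is bounded above on $[1,\infty)$ and $I(T-t)<\infty$, then $f(t,y)<\infty$ for all $y>0$.*

(b) *If $Q-H$ is bounded below on $[1,\infty)$ and $I(T-t)=\infty$, then $f(t,y)=\infty$ for all $y>0$.*

*In particular, if $Q-H$ is bounded on $[1,\infty)$, then the value at time zero is finite if and only if $I(T)<\infty$. In that case, all conclusions of Theorem 6.1 hold.*

PROOF. The function $H$ is nondecreasing and subadditive, and $H(\beta y)\ge\beta H(y)$ for $0\le\beta\le1$. It follows that $H(y)\le H(1)(1+y)$, and that

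$$\gamma e^{-\lambda T}H(z)\le\partial_s\Phi(s,z)\le\gamma H(z),\qquad0\le s\le T.$$

Hence $\int_0^{T-t}e^{\Phi(s,z)}\,ds$ is bounded above and below by positive multiples of $(e^{\Phi(T-t,z)}-1)/H(z)$. Thus $I(T-t)<\infty$ is equivalent to

$$\int_0^{T-t}\!\!\int_{z>1}e^{\Phi(s,z)}\,\nu(dz)\,ds<\infty.\tag{6.3}$$

(a) By (4.1) and (4.5), $(\mathcal D+G_0)f_n+\gamma\omega_nQf_n+1\ge0$. Apply Itô's formula along $Y$ with the bounded potential $\gamma\omega_nQ$, and then use $f\le\liminf_nf_n$. This gives

$$f(t,y)\le(1+T)\,\mathbb E\exp\Big\{\gamma\int_t^TQ(Y^{t,y}(s))\,ds\Big\}.\tag{6.4}$$

On $[ye^{-\lambda T},\infty)$, we have $Q\le H+C$, where $C$ may depend on $y$. Let $\Lambda$ be the sum of the jumps of size at most $1$ in $(t,T]$. By (2.1) and subadditivity,

$$\gamma\int_t^TQ(Y^{t,y}(s))\,ds\le C(1+\Lambda)+\sum_{t<s_i\le T,\ z_i>1}\Phi(T-s_i,z_i).$$

By (2.3) and (6.3), the exponential of the right-hand side is integrable.

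(b) Since $Q\ge0$, we have $Q\ge H-C$ on all of $(0,\infty)$. Let $\tau\ge t$ be a stopping time of the filtration of $N$. Consume nothing, hold no stock up to and including time $\tau$, and afterwards hold the fraction which maximizes $q(Y(s-),\cdot)$. Given $N$, the integral $\int\pi\sigma\,dW$ is Gaussian. Therefore

$$f(t,y)\ge\mathbb E\Big[\exp\Big\{\gamma\int_\tau^TQ(Y(s))\,ds\Big\}\prod_{\tau<s_i\le T}(1+\eta(z_i))^\gamma;\ \tau\le T\Big].$$

For $s\ge\tau$, we have $Y(s)\ge Y(\tau)e^{-\lambda(s-\tau)}$. By (2.3), the conditional expectation of the product given $\mathcal F(\tau)$ is at least $\exp\{-\lambda T\int|\eta|\,d\nu\}$. Hence

$$f(t,y)\ge C^{-1}\,\mathbb E\big[e^{\Phi(T-\tau,Y(\tau))};\tau\le T\big].\tag{6.5}$$

Take for $\tau$ the time of the first jump larger than $1$ after $t$. The right-hand side of (6.5) is then at least a positive multiple of the integral in (6.3), which is infinite. $\square$

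REMARK 6.3. Under the assumptions of [7], $Q(y)-By$ is bounded above and $\int_{z>1}e^{\gamma Bz/\lambda}\,\nu(dz)<\infty$. Theorem 6.2(a) with $H(y)=1+By$ then applies to every horizon. Since $f=\lim_nf_n$ depends on $t$ and $T$ only through $T-t$, it is continuously differentiable up to $t=0$. For $\eta=0$, the rule (6.1) is myopic. We thus recover the smoothness and optimality statements of Theorem 6.1 in [7].

Our theorem also covers coefficients which obey no prescribed growth bound. Suppose that $\nu$ is finite and $\int_1^\infty Q(v)v^{-1}\,dv<\infty$. Then $Q$ may have arbitrarily high, narrow peaks. On each interval between jumps, the integral of $Q(Y)$ is at most $\lambda^{-1}\int_{ye^{-\lambda T}}^\infty Q(v)v^{-1}\,dv$. The number of jumps is Poisson distributed, so (6.4) is finite whatever the tail of $\nu$.

EXAMPLE 6.4. In the Barndorff-Nielsen and Shephard model with leverage, $r\ge0$ is constant and

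$$\mu(y)=\mu_0+\mu_1y,\qquad\sigma^2(y)=y,\qquad\eta(z)=e^{\rho z}-1,\quad\rho\le0.$$

Here $Q(y)-By$ is bounded, where $B=\max_{\pi\in[0,1]}\{\pi\mu_1-\frac12(1-\gamma)\pi^2\}$. We take $H(y)=1+By$. If $\mu_1\le0$, then $B=0$ and the value is finite for every $\nu$. If $\mu_1>0$, the value at time zero is finite if and only if

$$\int_{z>1}\frac{e^{\beta_Tz}}{z}\,\nu(dz)<\infty,\qquad\beta_T=\frac{\gamma B}{\lambda}(1-e^{-\lambda T}).\tag{6.6}$$

Example 6.3 of [7] has $T=1$, $\gamma=0.75$, $\lambda=1/6$, $\mu_1=0.5$ and a compound Poisson subordinator with exponential jumps. The moment condition of [7] requires the rate of the exponential law to exceed $12.375$. By (6.6), the exact condition is that the rate exceed $\beta_T\approx0.259$, for every $\rho\le0$.

For a critical case, let $\mu_1>0$ and take the gamma subordinator with $\nu(dz)=z^{-1}e^{-\beta_Tz}\,dz$. Condition (6.6) holds for the horizon $T$ and fails for every longer one. The strategy (6.1)–(6.2) is optimal from time zero. On the other hand, (6.5) with $\tau=t=0$ gives $f(0,y)\ge C^{-1}e^{\beta_Ty}$, so that

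$$\int_{z>1}f(0,y+z)\,\nu(dz)=\infty .$$

Thus (3.3) cannot hold at $t=0$, and the interval $(0,T]$ in Theorem 6.1 cannot be replaced by $[0,T]$.

**7. Conclusions.** For continuous coefficients driven by a subordinator Ornstein–Uhlenbeck process, with downward price jumps as in (J), the investment and consumption problem has a classical solution on $(0,T]$ exactly when its value is finite there. The feedback rule is then optimal from every state with finite value. When $Q$ is concave up to a bounded error for large factor values, an integral test settles finiteness, also at the critical horizon.

The proofs use that $0<\gamma<1$, that the interest rate is nonnegative, that the portfolio fraction lies in $[0,1]$ and that the factor is one-dimensional. Negative powers, upward price jumps and superpositions of several factors are not covered.

## REFERENCES

[1] ABI JABER, E., GUTEKUNST, F., HERDEGEN, M. and HOBSON, D. (2026). Optimal investment and consumption in financial markets with integrated variance clocks. Preprint, arXiv:2609.26349.

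[2] APPLEBAUM, D. (2004). *Lévy Processes and Stochastic Calculus*. Cambridge Univ. Press.

[3] BARNDORFF-NIELSEN, O. E. and SHEPHARD, N. (2001). Non-Gaussian Ornstein–Uhlenbeck-based models and some of their uses in financial economics. *J. R. Stat. Soc. Ser. B* **63** 167–241.

[4] BENTH, F. E., KARLSEN, K. H. and REIKVAM, K. (2003). Merton's portfolio optimization problem in a Black and Scholes market with non-Gaussian stochastic volatility of Ornstein–Uhlenbeck type. *Math. Finance* **13** 215–244.

[5] CARLEN, E. A. and PARDOUX, É. (1990). Differential calculus and integration by parts on Poisson space. In *Stochastics, Algebra and Analysis in Classical and Quantum Dynamics* 63–73. Kluwer, Dordrecht.

[6] DAVIS, M. and LLEO, S. (2013). Jump-diffusion risk-sensitive asset management II: Jump-diffusion factor model. *SIAM J. Control Optim.* **51** 1441–1480.

[7] DELONG, Ł. and KLÜPPELBERG, C. (2008). Optimal investment and consumption in a Black–Scholes market with Lévy-driven stochastic coefficients. *Ann. Appl. Probab.* **18** 879–908.

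[8] GOLSE, F., LIONS, P.-L., PERTHAME, B. and SENTIS, R. (1988). Regularity of the moments of the solution of a transport equation. *J. Funct. Anal.* **76** 110–125.

[9] GUTEKUNST, F., HERDEGEN, M. and HOBSON, D. (2025). Optimal investment and consumption in a stochastic factor model. Preprint, arXiv:2509.09452.

[10] KALLSEN, J. and MUHLE-KARBE, J. (2010). Utility maximization in models with conditionally independent increments. *Ann. Appl. Probab.* **20** 2162–2177. Numbering as in arXiv:0911.3608.

[11] KARATZAS, I. and ŽITKOVIĆ, G. (2003). Optimal consumption from investment and random endowment in incomplete semimartingale markets. *Ann. Probab.* **31** 1821–1858.

[12] KRAMKOV, D. and SCHACHERMAYER, W. (2003). Necessary and sufficient conditions in the problem of optimal investment in incomplete markets. *Ann. Appl. Probab.* **13** 1504–1516.

[13] LINDBERG, C. (2006). News-generated dependence and optimal portfolios for $n$ stocks in a market of Barndorff-Nielsen and Shephard type. *Math. Finance* **16** 549–568.

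[14] MERTON, R. C. (1971). Optimum consumption and portfolio rules in a continuous-time model. *J. Econom. Theory* **3** 373–413.

[15] NUTZ, M. (2012). The Bellman equation for power utility maximization with semimartingales. *Ann. Appl. Probab.* **22** 363–406.

[16] PAZY, A. (1983). *Semigroups of Linear Operators and Applications to Partial Differential Equations*. Springer, New York.
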